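## A SHARP CRITERION FOR DIMENSION-FREE LINEAR CONVERGENCE ON RANDOMLY ORIENTED MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic-quadratic proximal (LQP) methods are observed to solve random complementarity problems in a number of iterations that does not grow with the dimension $n$, although the matrices become arbitrarily ill conditioned. We show that, for a monotone Lipschitz mapping on a randomly oriented cone, the error bound is controlled by the restriction of the mapping to a random subspace. For monotone matrices of norm at most one on a randomly rotated orthant, this gives an exact criterion. An LQP method contracts by a factor independent of $n$, with probability tending to one for every constant term, if and only if the trace is of order $n$ and a fixed fraction greater than one half of the singular values stays away from zero. Sufficient conditions of the same kind hold for two classes of nonlinear mappings on any closed convex cone, down to relative accuracy $e^{-cn}$. Their sharp rank threshold is the statistical dimension of the cone. We also prove a dimension-free rate, at every accuracy, for the standard nonlinear test problems.

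**Keywords.** Nonlinear complementarity problems; Interior proximal methods; Error bounds; Average-case complexity; Phase transitions.

### 1. INTRODUCTION

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$. The complementarity problem $\mathrm{CP}(K,F)$ asks for a vector $x$ with

$$x\in K,\qquad F(x)\in K^*\qquad\text{and}\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$

The case $K=\mathbb R^n_+$ is the nonlinear complementarity problem (NCP). Throughout, $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

The LQP method of Auslender, Teboulle and Ben-Tiba [7] has led to a family of prediction-correction methods for the NCP; see, e.g., [9, 10, 14]. Bnouhachem and Qin [10] studied the convergence of one of them, without a rate. They tested it on

$$F(x)=D(x)+(A^TA+B)x+q,\tag{1.2}$$

a nonlinear version of the problem of Harker and Pang [12]. Here $A$ is a random square matrix and $B$ is skew-symmetric. As $n$ goes from 200 to 1000, their iteration counts stay between 105 and 127 for one distribution of $q$, and between 170 and 237 for another. Strong monotonicity does not explain this, since the ratio of $L$ to the modulus of strong monotonicity tends to infinity.

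Linear convergence usually comes from an error bound

$$\|x-x^*\|\le\kappa\,r(x),\qquad x\in K,\tag{1.3}$$

where $x^*$ is a solution and $r$ is a residual; see Tseng [21]. For $F(x)=Mx+q$ on the orthant, Mathias and Pang [16] gave such bounds when $M$ is a P-matrix. A constant valid for every $q$ must account for the worst of the $2^n$ principal submatrices of $M$, including $M$ itself.

Several works replace the worst case by a random model. Anagnostides and Sandholm [6] treated perturbed matrix games, and Xiong [23] treated random linear programs. Their iteration bounds are polynomial in the dimension. Dimension-free rates are known for gradient methods in statistical recovery [2, 18], where $F$ is a gradient and the analysis is centered at a planted structured signal. Amelunxen, Lotz, McCoy and Tropp [5] located the phase transition for the intersection of random cones, and Amelunxen and Lotz [4] bounded the condition number of Gaussian conic feasibility problems. To our knowledge, no earlier result explains the iteration counts for (1.2), or says which monotone problems behave in this way.

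In this paper, we fix $F$ and orient the cone at random. The constant term is arbitrary, and no solution is planted. We prove the following.

1. The error bound for (1.1) is controlled by the conditioning of $F$ on a random subspace (Theorems 3.1 and 3.2). For affine mappings on orthants the bound is global and exact. In general it holds on a prescribed ball, with an additive term.
2. For any randomly rotated cone, strong monotonicity in slightly more directions than the statistical dimension gives a dimension-free rate, down to relative accuracy $e^{-cn}$. A condition on the trace and singular values gives the same conclusion. The threshold cannot be lowered (Theorem 3.3).
3. For affine mappings on a randomly rotated orthant, the condition on the trace and singular values is necessary and sufficient (Theorem 3.4). In particular, the matrix may have a kernel of dimension $0.49n$.
4. Both test families (1.2) of [10] have a dimension-free global linear rate, with probability tending to one (Theorem 4.1).

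The rates are proved for the method of [10] with an exact predictor, a fixed proximal parameter and a relaxation factor in $(0,2)$, and for its projection analogue on general cones.

Some ingredients are classical. The random sign model, and the count of orthants along a line, come from the analysis of pivoting methods [1, 11, 20]. The bijection between supports and signs is the outmap bijection of unique sink orientations [19]. Its counterpart for rotations is an averaging argument from conic integral geometry; compare [3]. These tools describe the solution at one right-hand side or along one line. Our main step uses monotonicity to pass to all right-hand sides at once, at a cost that is an arbitrarily small exponential factor in the probability.

### 2. PRELIMINARIES

Norms are Euclidean or spectral. We write $P_K$ for the projection onto $K$, $N_K$ for its normal cone operator, and $\mathbb R^S$ for the vectors supported in $S\subset\{1,\dots,n\}$. For $0<\varepsilon\le1$, the unit sphere of an $m$-dimensional space has an $\varepsilon$-net with at most $(3/\varepsilon)^m$ points [22].

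**Definition 2.1.** The residual of $x\in K$ is $r(x)=\operatorname{dist}(0,F(x)+N_K(x))$. The condition number $\kappa(K,F)$ is the least $\kappa$ for which (1.3) holds with some solution $x^*$. It is infinite if there is no such $\kappa$.

Let $\Phi$ be a face of a polyhedral cone $K_0$, with span $E_\Phi$, and put $\Phi^*=K_0^*\cap E_\Phi^\perp$. Let $a(\Phi)$ be the product of the standard Gaussian measures of $\Phi$ in $E_\Phi$ and of $\Phi^*$ in $E_\Phi^\perp$. The intrinsic volumes
$$v_j(K_0)=\sum_{\dim\Phi=j}a(\Phi)$$
sum to one. They extend continuously to all closed convex cones in the conic Hausdorff metric, in which polyhedral cones are dense [5, 17].

Let $V$ be a random variable with $\mathbb P(V=j)=v_j(K_0)$. Its mean $\delta(K_0)$ is the *statistical dimension*. It equals $n/2$ for self-dual cones, such as the orthant and the second-order and semidefinite cones. For the orthant, $V$ is binomial with parameters $n$ and $1/2$.

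**Lemma 2.1.** [5, 17] *Let $0<\eta\le1$ and let $U$ be a Haar orthogonal matrix.*

(i) $\mathbb P(|V-\delta(K_0)|\ge\eta n)\le2e^{-\eta^2n/4}$.

(ii) *If a subspace $W$ satisfies $\dim W+\delta(K_0)\ge(1+\eta)n$, then $W\cap UK_0\ne\{0\}$ with probability at least $1-4e^{-\eta^2n/16}$.*

**Definition 2.2.** Each of the following models specifies a random cone $K$ and the law of a random subspace $E$.

- *Sign model:* $K=\Sigma\mathbb R^n_+$, where $\Sigma$ is a uniform diagonal sign matrix, and $E=\mathbb R^S$ for a uniform subset $S$.
- *Rotation model:* $K=UK_0$, where $K_0$ is a fixed closed convex cone, and $E$ is a uniform subspace of random dimension $V$.

**Definition 2.3.** For $t>0$, a subspace $E$ is *$t$-regular* if
$$\|x-y\|\le t\,\|P_E(F(x)-F(y))\|\qquad\text{for all }x,y\in E.$$
We write $p(t)$ for the probability that the random subspace is not $t$-regular.

For $F(x)=Mx+q$ in the sign model, $p(t)$ is the fraction of principal submatrices $M_{SS}$ that are singular or satisfy $\|M_{SS}^{-1}\|>t$.

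Given $\lambda>0$, put $G=F+\lambda I$ and let $X(h)$ be the unique solution of $\mathrm{CP}(K,G-h)$. The map $X=(G+N_K)^{-1}$ is monotone and $(1/\lambda)$-Lipschitz. Set
$$\ell(h)=\limsup_{h'\to h}\frac{\|X(h')-X(h)\|}{\|h'-h\|}.$$

**Lemma 2.2.** *Consider the sign model, or the rotation model with $K_0$ polyhedral. For almost every $h$, the span of the smallest face of $K$ containing $X(h)$ has the law of $E$, and $\mathbb P(\ell(h)>t)\le p(t)$.*

*Proof.* For a fixed subspace $E$, strong monotonicity gives a unique $x^E(h)\in E$ such that
$$w^E(h):=G(x^E(h))-h\in E^\perp.$$
The map $z^E=x^E+w^E$ is continuous and has the Lipschitz inverse $z\mapsto G(P_Ez)-P_{E^\perp}z$. Hence, for almost every $h$, the vector $z^E(h)$ avoids any given proper subspace.

For $x,y\in E$, monotonicity gives $\|P_E(G(x)-G(y))\|\ge\|P_E(F(x)-F(y))\|$. Thus $x^E$ is $t$-Lipschitz when $E$ is $t$-regular.

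In the sign model, take $h$ such that none of the vectors $z^{\mathbb R^S}(h)$ has a zero coordinate. Then $X(h)$ has support $S$ exactly when
$$\Sigma=\operatorname{diag}\big(\operatorname{sign}z^{\mathbb R^S}(h)\big).\tag{2.1}$$
This event has probability $2^{-n}$. On it, $X=x^{\mathbb R^S}$ near $h$, which proves both assertions.

In the rotation model, fix a face $\Phi$ of $K_0$ and put $E=UE_\Phi$. Let $\mathcal A_\Phi$ be the event
$$U^Tx^E(h)\in\operatorname{ri}\Phi,\qquad U^Tw^E(h)\in\operatorname{ri}\Phi^*.$$
By Fubini's theorem, for almost every $h$ we have, almost surely, $x^E(h)\ne0$ unless $E=\{0\}$, and $w^E(h)\ne0$ unless $E=\mathbb R^n$.

Replace $U$ by $UQ$, where $Q$ is an independent Haar element of $O(E_\Phi)\times O(E_\Phi^\perp)$. This preserves $E$ and the law of $U$. Given $U$, it makes the directions of the two vectors in $\mathcal A_\Phi$ independent and uniform. So $\mathcal A_\Phi$ has probability $a(\Phi)$ and is independent of the uniform subspace $UE_\Phi$.

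On $\mathcal A_\Phi$ we have $X=x^E$ near $h$, and $X(h)\in U\operatorname{ri}\Phi$. These events are therefore disjoint, and their probabilities sum to one. Summing over $\Phi$ completes the proof. $\square$

The next lemma passes from a random direction to all directions. It refines the usual argument for local boundedness of monotone operators.

**Lemma 2.3.** *Let $X$ be a random continuous monotone map on $\mathbb R^n$, and let $g$ be an independent uniform unit vector. Let $0<\sigma\le1$, $\theta=\sqrt{\sigma/3}$, $\omega\ge0$ and $0<s_0\le\infty$. Suppose that, with probability at least $1-\pi$,*
$$\|X(sg)-X(0)\|\le ts+\omega\qquad\text{for all real }s\in[0,s_0].\tag{2.2}$$
*Then, with probability at least $1-6e^{\sigma n}\pi$,*
$$\|X(h)-X(0)\|\le\frac{18t}{\sigma}\|h\|+\frac{3\omega}{\theta}\qquad\text{whenever }\|h\|\le\frac{\theta s_0}{2}.\tag{2.3}$$

*Proof.* Let $z$ be standard Gaussian in $\mathbb R^n$. For $b\ge0$,
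$$\mathbb P(z_1\ge b)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(b+y)^2/2}\,dy\ge\frac{e^{-b^2}}{2\sqrt2}.$$
Also $\sum_{i\ge2}z_i^2\le2n$ with probability at least $1/2$. For $b=\sqrt{\sigma n}$, these two independent events imply $z_1\ge\theta\|z\|$. Hence every cap $\{g:\langle g,u\rangle\ge\theta\|u\|\}$ has measure greater than $e^{-\sigma n}/6$.

By Markov's inequality, with probability at least $1-6e^{\sigma n}\pi$, the directions violating (2.2) have measure at most $e^{-\sigma n}/6$. Fix such an $X$.

Let $0<\|h\|\le\theta s_0/2$ and $u=X(h)-X(0)$. The cap around $u$ contains a direction $g$ satisfying (2.2). Put $s=2\|h\|/\theta$ and $v=X(sg)-X(0)$. By monotonicity,
$$0\le\langle v-u,sg-h\rangle\le\|v\|(s+\|h\|)-\|u\|(\theta s-\|h\|).$$
Thus $\|u\|\le(3/\theta)\|v\|\le(3/\theta)(ts+\omega)$, which is (2.3). $\square$

**Lemma 2.4.** *Let $0<\eta<1$ and $n\ge8/\eta$, and let $E$ be a uniform subspace of dimension $j$. There are $a,b\in(0,1)$, depending only on $\eta$, with the following properties.*

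(i) *Let $W$ be a subspace of codimension at least $j+\eta n$. With probability at least $1-e^{-n}$, we have $\operatorname{dist}(u,W)\ge a\|u\|$ for all $u\in E$.*

(ii) *Let $M$ be a monotone matrix with $\|M\|\le1$ and $\operatorname{tr}M\ge\eta n$, having at least $j+\eta n$ singular values $\ge\eta$. With probability at least $1-2e^{-n}$, we have $\|P_EMu\|\ge b\|u\|$ for all $u\in E$.*

*Proof.* (i) Put $m=n-j$. For a fixed unit vector $z$,
$$\mathbb P(\|P_{E^\perp}z\|\le\zeta)\le2^{n/2}\zeta^m.$$
To see this, fix $E$ and let $z$ be uniform. The relevant sector of the unit ball $\mathbb B$ lies in $\mathbb B_E\times\zeta\mathbb B_{E^\perp}$, and $\mathbb B_E\times\mathbb B_{E^\perp}\subset\sqrt2\,\mathbb B$. Comparing volumes gives the bound.

If (i) fails, some point of a fixed $a$-net of the unit sphere of $W$ is within $3a$ of $E$. This has probability at most
$$(3/a)^{m-\eta n}\,2^{n/2}(3a)^m\le(13a^\eta)^n.$$
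It suffices to take $a=36^{-1/\eta}$.

(ii) Apply (i) to the span of the right singular vectors with singular values below $\eta$. With probability at least $1-e^{-n}$, we obtain $\|Mu\|\ge a'\|u\|$ on $E$, where $a'=\eta a$.

Let $H=(M+M^T)/2$, and let $W$ be spanned by the eigenvectors of $H$ with eigenvalues below $\eta/2$. The trace condition gives $\dim W\le(1-\eta/2)n$. Fix $0<\varepsilon\le a'/20$ and an $\varepsilon$-net of the unit sphere of $W$, and put $b=\eta\varepsilon^2/2$.

Suppose that a unit vector $u\in E$ satisfies $\|Mu\|\ge a'$ and $\|P_EMu\|<b$. Then $\langle u,Hu\rangle<b$, so $\operatorname{dist}(u,W)\le\varepsilon$. Some net point $z$ has $\|z-u\|\le3\varepsilon$. Consequently,
$$\|P_{E^\perp}z\|\le3\varepsilon,\qquad\|P_EMz\|\le4\varepsilon,\qquad|\langle z,Mz\rangle|\le7\varepsilon.$$
The vector $Mz-\langle z,Mz\rangle z$ has norm at least $a'-10\varepsilon\ge a'/2$. Its normalization $y$ depends only on $z$, is orthogonal to $z$, and satisfies
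$$\|P_{E^\perp}z\|\le\zeta,\qquad\|P_Ey\|\le\zeta,\qquad\text{where }\zeta=22\varepsilon/a'.\tag{2.4}$$

We bound the probability of (2.4) for a fixed orthonormal pair. Put $Q=2P_E-I$ and $v_\pm=(z\pm y)/\sqrt2$. Then (2.4) implies $\|Qv_+-v_-\|\le3\zeta$. The law of $Qv_+$ is invariant under orthogonal maps fixing $v_+$. Hence the probability of this inequality is unchanged if $v_-$ is replaced by any unit vector in $v_+^\perp$.

A maximal $7\zeta$-separated set of such unit vectors projects onto a $7\zeta$-net of an $(n-2)$-dimensional unit ball. It therefore has at least $(7\zeta)^{-(n-2)}$ elements. The corresponding events are disjoint, so (2.4) has probability at most $(7\zeta)^{n-2}$.

The union bound over $z$ is at most
$$(3/\varepsilon)^{(1-\eta/2)n}(154\varepsilon/a')^{n-2}\le\big(462\,\varepsilon^{\eta/4}/a'\big)^n.$$
This is at most $e^{-n}$ for a suitable $\varepsilon=\varepsilon(\eta)$. $\square$

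### 3. THE ITERATIVE METHOD AND ITS CONVERGENCE RATE

Fix $\beta=1/(2L)$, $0<\tau<1$ and $0<\gamma<2$. If $K$ is an orthant, we use orthonormal coordinates in which $K=\mathbb R^n_+$, and take $0<\mu<1$ and $x^0>0$. On any cone we may instead take $\mu=0$ and $x^0\in K$.

**Prediction step:** If $\mu>0$, let $\tilde x^k>0$ solve the scalar equations
$$\beta F_i(x^k)+\tilde x_i^k-x_i^k+\mu x_i^k\log(\tilde x_i^k/x_i^k)=0,\qquad i=1,\dots,n.\tag{3.1}$$
If $\mu=0$, let $\tilde x^k=P_K[x^k-\beta F(x^k)]$.

**Correction step:** Put $v^k=x^k-\tilde x^k$ and $\xi^k=\beta(F(\tilde x^k)-F(x^k))$. If $v^k=0$, set $x^{k+1}=x^k$. Otherwise set
$$x^{k+1}=\tau x^k+(1-\tau)P_K\Big[x^k-\frac{\alpha_k\beta}{1+\mu}F(\tilde x^k)\Big],\tag{3.2}$$
where
$$\alpha_k=\frac{\gamma\varphi_k}{\|d^k\|^2},\qquad\varphi_k=\frac{\|v^k\|^2+\langle v^k,\xi^k\rangle}{1+\mu},\qquad d^k=v^k+\frac{\xi^k}{1+\mu}.$$

**Remark 3.1.** For $\mu>0$ this is the method of [10] without its summable addition to $\gamma$. For $\mu=0$ it is a projection and contraction method [13]. The descent estimate below is known, and its use with an error bound follows [21]. We include the proof to exhibit the constants.

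**Lemma 3.1.** *Let $x^*$ solve (1.1).*

(i) *Suppose that $\|y-x^*\|\le\kappa r(y)+\omega$ for all $y\in K$ with $\|y-x^*\|\le2\|x^0-x^*\|$. Then*
$$\|x^k-x^*\|\le\max\{\rho^k\|x^0-x^*\|,\,2\omega\},\qquad\rho^2=1-\frac{(1-\tau)\gamma(2-\gamma)}{1296(1+3\kappa L)^2}.\tag{3.3}$$

(ii) *If $\|x^1-x^*\|\le\rho\|x^0-x^*\|$ for some $\rho<1$ and every starting point, then $\kappa(K,F)\le9/(L(1-\rho))$.*

*Proof.* We omit the index $k$. The inequalities $1-1/s\le\log s\le s-1$ give
$$\langle y-\tilde x,\beta F(x)\rangle\ge\langle y-\tilde x,v\rangle+\mu\langle y-x,v\rangle\qquad(y\in K).$$
For $\mu=0$ this is the projection inequality. With $f=\beta F(\tilde x)/(1+\mu)$, it becomes
$$\langle y-\tilde x,f\rangle\ge\langle y-x,d\rangle+\varphi.$$
Also $\langle\tilde x-x^*,f\rangle\ge0$. Therefore $z=P_K[x-\alpha f]$ satisfies
$$\begin{aligned}\|z-x^*\|^2&\le\|x-x^*\|^2-\|z-x\|^2-2\alpha\langle z-\tilde x,f\rangle\\&\le\|x-x^*\|^2+\alpha^2\|d\|^2-2\alpha\varphi.\end{aligned}$$
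Since $\|\xi\|\le\|v\|/2$, we have $\varphi/\|d\|\ge\|v\|/6$ and $0<\alpha\le12$.

Let $e=x-P_K[x-\beta F(x)]$. We claim that $\|v\|\le\|e\|\le3\|v\|$. For $\mu=0$ we have $e=v$. For $\mu>0$ we have $e_i=\min\{x_i,\beta F_i(x)\}$, and (3.1) gives $|v_i|\le|e_i|$. If $\tilde x_i\ge x_i/2$, then $|e_i|\le\beta|F_i(x)|\le3|v_i|$. Otherwise $0\le e_i\le x_i\le2v_i$. This proves the claim, and so
$$\|x^{k+1}-x^*\|^2\le\|x-x^*\|^2-\frac{(1-\tau)\gamma(2-\gamma)}{324}\|e\|^2.\tag{3.4}$$

(i) The point $y=x-e$ satisfies $r(y)\le3L\|e\|$ and $\|y-x^*\|\le\frac32\|x-x^*\|$. Hence $\|x-x^*\|\le(1+3\kappa L)\|e\|+\omega$. By (3.4), the distance to $x^*$ never increases, and it contracts by $\rho$ while it exceeds $2\omega$.

(ii) The standard inequality $\|x-P_K[x-su]\|\le\max\{1,s\}\|x-P_K[x-u]\|$ gives
$$\|z-x\|\le12\|e\|+12\|\xi\|\le18\|e\|.$$
Thus $(1-\rho)\|x-x^*\|\le18\|e\|$. By continuity this holds on all of $K$, where $\|e\|\le\beta r(x)$. $\square$

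The first theorem compares the distribution of the global condition number with that of a random principal submatrix.

**Theorem 3.1.** *Let $F(x)=Mx+q$ be monotone, and consider the sign model. For every $q$, every $t>0$ and every $0<\sigma\le1$,*
$$\mathbb P\big(\kappa(K,F)>18t/\sigma\big)\le6(n+1)e^{\sigma n}p(t).\tag{3.5}$$
*Conversely, for almost every $q$,*
$$\mathbb P\big(\kappa(K,F)>t\big)\ge p(t).\tag{3.6}$$
*Both statements also hold in the rotation model with $K_0=\mathbb R^n_+$.*

*Proof.* Fix $\lambda>0$. The maps $z^{\mathbb R^S}$ of Lemma 2.2 are affine and invertible. For almost every direction $g$, all coordinates of all the vectors $z^{\mathbb R^S}(sg)$ are nonconstant affine functions of $s$. Apart from finitely many $s$, each sign vector in (2.1) therefore takes at most $n+1$ values.

The sets $S$ that are not $t$-regular thus account for at most $(n+1)p(t)2^n$ orthants. For every other orthant, $\ell(sg)\le t$ for all but finitely many $s$. Hence $\|X(sg)-X(0)\|\le ts$ for all $s\ge0$.

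Put $\kappa=18t/\sigma$ and $x_\lambda=X(0)$. If $h\in F(x)+N_K(x)$, then $x=X(h+\lambda x)$. By Lemma 2.3, outside an event whose probability is bounded by the right side of (3.5),
$$\|x-x_\lambda\|\le\kappa\big(r(x)+\lambda\|x\|\big)\qquad\text{for all }x\in K.\tag{3.7}$$
By Fatou's lemma, with at least the same probability, (3.7) holds for infinitely many $\lambda\in\{1,1/2,1/3,\dots\}$. Taking $x=0$ shows that these $x_\lambda$ are bounded. A cluster point solves (1.1) and satisfies (1.3). This proves (3.5).

For (3.6), take $q$ outside the finitely many proper subspaces spanned by columns of $M$ and $I$. Suppose that $\kappa(K,F)\le t$. Let the solution $x^*$ have support $S$, and put $w=F(x^*)$. Since $q=w-Mx^*$, the vectors $Me_i$ with $i\in S$ and the unit vectors $e_i$ with $w_i\ne0$ form a basis. Thus $w_i\ne0$ for all $i\notin S$, and $S$ determines $x^*$, $w$ and $K$.

For small $u\in\mathbb R^S$ we have $r(x^*+u)=\|P_{\mathbb R^S}Mu\|$. Hence $\mathbb R^S$ is $t$-regular. There are therefore no more such orthants than $t$-regular sets, which is (3.6).

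For the rotation model, replace $U$ by $U\Sigma$, apply the above to $U^TMU$ and $U^Tq$, and integrate over $U$. Fubini's theorem handles the exceptional $q$. $\square$

For nonlinear mappings or general cones, the count along a line is unavailable. We use instead the time that a line spends in irregular faces.

**Theorem 3.2.** *Consider either model. Let $t>0$, $0<\sigma\le1$, $0<\varepsilon\le1$ and $\kappa=18t/\sigma$. Let $R>0$ satisfy $R\ge\kappa\|F(0)\|$. With probability at least*
$$1-2\cdot10^5\,\frac{e^{\sigma n}p(t)}{\sigma\varepsilon^2},$$
*there is a solution $x^*$ with $\|x^*\|\le2R$ such that*
$$\|x-x^*\|\le\kappa r(x)+\varepsilon R\qquad\text{for all }x\in K\text{ with }\|x-x^*\|\le6R.\tag{3.8}$$

*Proof.* Put
$$\theta=\sqrt{\sigma/3},\qquad\lambda=\frac{\varepsilon}{12\kappa},\qquad s_0=\frac{14R}{\kappa\theta},\qquad\omega=\frac{\theta\varepsilon R}{36}.$$
First let the cone be polyhedral. Let $Y$ be the measure of $\{s\in[0,s_0]:\ell(sg)>t\}$. Lemma 2.2 and polar coordinates give $\mathbb EY\le s_0p(t)$. Since $\ell\le1/\lambda$,
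$$\|X(sg)-X(0)\|\le ts+Y/\lambda\qquad(0\le s\le s_0).$$
So (2.2) holds with $\pi=s_0p(t)/(\lambda\omega)=18144\,p(t)/(\sigma\varepsilon^2)$. By Lemma 2.3, with the stated probability,
$$\|X(h)-X(0)\|\le\kappa\|h\|+\frac{\varepsilon R}{12}\qquad\text{whenever }\|h\|\le\frac{7R}{\kappa}.\tag{3.9}$$

For a general $K_0$, take polyhedral cones converging to it. Their intrinsic volumes converge, and so do the corresponding values of $p(t)$. Their projections converge pointwise. For small fixed $s>0$, the maps $x\mapsto P_K[x-s(G(x)-h)]$ are contractions with a common factor. Hence the solution maps converge pointwise for every $U$. Fatou's lemma gives (3.9) for $K_0$, with the same probability bound.

Assume (3.9). For $0<\nu\le\lambda$, let $x_\nu$ solve $\mathrm{CP}(K,F+\nu I)$. This point depends continuously on $\nu$ and satisfies $x_\nu=X((\lambda-\nu)x_\nu)$. Since $X(F(0))=0$, we have $\|x_\lambda\|\le13R/12$. Whenever $\|x_\nu\|\le2R$, inequality (3.9) gives
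$$\|x_\nu-x_\lambda\|\le\varepsilon R/4,\qquad\text{and hence}\qquad\|x_\nu\|\le4R/3.$$
By continuity, these bounds hold for all $\nu$. A cluster point as $\nu\to0$ is a solution $x^*$ with $\|x^*\|\le2R$ and $\|x^*-x_\lambda\|\le\varepsilon R/4$.

Finally, let $x\in K$ and $\|x-x^*\|\le6R$. We may assume $r(x)\le6R/\kappa$, since otherwise (3.8) is trivial. Choose $h\in F(x)+N_K(x)$ of norm $r(x)$. Then $x=X(h+\lambda x)$ and $\|x\|\le8R$, so (3.9) applies and gives
$$\|x-x_\lambda\|\le\kappa r(x)+\tfrac34\varepsilon R.$$
The triangle inequality yields (3.8). $\square$

**Corollary 3.1.** *Let $0<\eta\le1/2$. Suppose that $F$ is strongly monotone with modulus $\nu$ on every coordinate subspace of dimension at most $(\frac12+\eta)n$. Put $\kappa=18/(\nu\eta^2)$. The conclusion of Theorem 3.2 holds for all but a fraction $2\cdot10^5(\eta\varepsilon)^{-2}e^{-\eta^2n}$ of the $2^n$ orthants. If $F$ is affine, then $\kappa(K,F)\le\kappa$ for all but a fraction $6(n+1)e^{-\eta^2n}$ of them.*

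*Proof.* Hoeffding's inequality gives $p(1/\nu)\le e^{-2\eta^2n}$. Take $\sigma=\eta^2$ in Theorems 3.1 and 3.2. $\square$

We now locate the threshold for an arbitrary cone.

**Theorem 3.3.** *For each $0<\eta<1$ there are $\kappa,c,n_0>0$ such that the following holds in the rotation model for $n\ge n_0$. Suppose that one of these conditions is satisfied.*

(A) *There is a subspace $W$ of codimension at least $\delta(K_0)+\eta n$ such that*
$$\langle F(x)-F(y),x-y\rangle\ge\eta\operatorname{dist}(x-y,W)^2\qquad\text{for all }x,y.$$

(B) *$F(x)=Mx+\Psi(x)$, where $M$ is monotone, $\|M\|\le1$, $\operatorname{tr}M\ge\eta n$, at least $\delta(K_0)+\eta n$ singular values of $M$ are $\ge\eta$, and*
$$\|\Psi(x)-\Psi(y)\|^2\le\langle\Psi(x)-\Psi(y),x-y\rangle\qquad\text{for all }x,y.$$

*Let $R>0$ satisfy $R\ge\kappa\|F(0)\|$. With probability at least $1-e^{-cn}$, there is a solution $x^*$ such that, for every starting point with $\|x^0\|\le R$,*
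$$\|x^k-x^*\|\le R\max\{3\rho^k,\,2e^{-cn}\}\qquad(k\ge0).$$
*The factor $\rho<1$ depends only on $\eta,L,\tau,\gamma$.*

*Conversely, if $F(x)=Mx+q$ is monotone and $\operatorname{rank}M\le\delta(K_0)-\eta n$, then the solution set is empty or unbounded with probability at least $1-e^{-cn}$.*

*Proof.* By Lemma 2.1(i), $\dim E\le\delta(K_0)+\eta n/2$ except with probability $2e^{-\eta^2n/16}$. For these dimensions, apply Lemma 2.4 with $\eta/2$.

Under (A), part (i) of that lemma makes $E$ $t$-regular with $t=1/(\eta a^2)$.

Under (B), let $x,y\in E$, $u=x-y$ and $\Delta=P_E(F(x)-F(y))$. Then $\|\Psi(x)-\Psi(y)\|^2\le\langle\Delta,u\rangle$. Part (ii) gives
$$b\|u\|\le\|\Delta\|+\sqrt{\|\Delta\|\,\|u\|},$$
so $E$ is $t$-regular with $t=4/b^2$.

In both cases there is $t=t(\eta)$ with
$$p(t)\le4e^{-\eta^2n/16}.\tag{3.10}$$
Apply Theorem 3.2 with $\sigma=\eta^2/64$, $c=\eta^2/128$ and $\varepsilon=e^{-cn}$. The failure probability is at most $8\cdot10^5\sigma^{-1}e^{-\eta^2n/32}$, which is below $e^{-cn}$ for large $n$. Lemma 3.1(i) gives the rate.

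For the converse, apply Lemma 2.1(ii), with $\eta/2$, to $\ker M\cap q^\perp$. With the stated probability, this subspace contains a nonzero $u\in K$. Monotonicity and $Mu=0$ imply $M^Tu=0$. Hence $F(x+su)=F(x)$ and $\langle F(x),u\rangle=0$ for all $x$. If $x^*$ is a solution, so is $x^*+su$ for every $s\ge0$. $\square$

On the orthant, condition (B) describes exactly the affine problems with a dimension-free contraction factor.

**Theorem 3.4.** *Let $M_n$ be monotone $n\times n$ matrices with $\|M_n\|\le1$. Let $K=U\mathbb R^n_+$ and $F_n(x)=M_nx+q_n$, and run the method with $L=1$. The following are equivalent.*

(i) *There is $\rho<1$ such that, for every sequence $(q_n)$, with probability tending to one, some solution $x^*$ satisfies $\|x^1-x^*\|\le\rho\|x^0-x^*\|$ for all starting points.*

(ii) *There is $t<\infty$ such that $\mathbb P(\kappa(K,F_n)\le t)\to1$ for every sequence $(q_n)$.*

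(iii) *There is $\eta>0$ such that, for all large $n$, $\operatorname{tr}M_n\ge\eta n$ and at least $(\frac12+\eta)n$ singular values of $M_n$ are $\ge\eta$.*

*When they hold, $\rho$ and $t$ can be chosen so that the failure probabilities are exponentially small in $n$, uniformly in $q_n$.*

*Proof.* Lemma 3.1 shows that (i) and (ii) are equivalent. If (iii) holds, then (3.10) and (3.5), with $\sigma=\eta^2/32$, give (ii) and the last assertion.

Assume (ii). By (3.6), $p(t)\to0$. We derive the two parts of (iii) in turn.

*The trace.* For large $n$ there is a rotation $U$ such that at most a quarter of the coordinate subspaces fail to be $t$-regular for $M=U^TM_nU$. There are $n2^{n-1}$ pairs $(S,S\cup\{i\})$ with $i\notin S$, and each set belongs to $n$ of them. So at least $n2^n/4$ pairs consist of two regular sets. Some regular $S$ therefore has at least $n/4$ regular extensions $S\cup\{i\}$.

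For each such $i$, put $u_i=e_i-M_{SS}^{-1}M_{Si}$, where the last vector is extended by zero. Then $Mu_i$ vanishes on $S$, and regularity of $S\cup\{i\}$ gives
$$\langle u_i,Mu_i\rangle=(Mu_i)_i\ge\|u_i\|/t\ge1/t.$$
The matrix $Z$ with columns $u_i$ satisfies $\|Z\|^2\le1+t^2$. Since $H=(M+M^T)/2$ is positive semidefinite,
$$\frac n{4t}\le\operatorname{tr}(Z^THZ)\le(1+t^2)\operatorname{tr}M_n.$$

*The singular values.* Fix $0<\eta<1/10$ so small that
$$t\big(\eta+\sqrt{10\eta}\big)<\sqrt{1-10\eta}.$$
Suppose that, for infinitely many $n$, fewer than $(\frac12+\eta)n$ singular values are $\ge\eta$. Then $\|M_nu\|\le\eta\|u\|$ on a subspace $W$ of dimension greater than $(\frac12-\eta)n$.

With probability tending to one, $|V-n/2|\le\eta n$. Given such a $V$, generate $E$ as a uniform subspace of a uniform subspace $E'$ of dimension $m=\lceil(\frac12+\eta)n\rceil$. Before drawing $E$, choose a unit vector $u\in E'\cap W$. For large $n$,
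$$\mathbb E\big[\operatorname{dist}(u,E)^2\mid E',V\big]=1-V/m\le5\eta.$$
With conditional probability at least $1/2$, we thus have $\operatorname{dist}(u,E)^2\le10\eta$. In that case
$$\|P_Eu\|\ge\sqrt{1-10\eta},\qquad\|M_nP_Eu\|\le\eta+\sqrt{10\eta},$$
so $E$ is not $t$-regular. This contradicts $p(t)\to0$. Decreasing $\eta$ to meet the trace bound proves (iii). $\square$

**Remark 3.2.** Skew-symmetric matrices, which represent linear programs, have trace zero. They fail the criterion however well conditioned they are. On the other hand, a symmetric part equal to a fixed multiple of a projector of rank $0.01n$ already meets the trace condition.

### 4. RESULTS FOR THE TEST PROBLEMS

**Example 4.1.** Consider (1.2) on $\mathbb R^n_+$, generated as in [10]. The entries of $A$ and the upper triangular entries of the skew-symmetric matrix $B$ are uniform on $(-5,5)$. The entries of $q$ are all uniform on $(-500,500)$, or all uniform on $(-500,0)$. These variables are independent. Finally, $D_i(x)=d_i\arctan x_i$ with $0<d_i<1$.

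The second family is not invariant under sign changes, so an additional argument is needed. The one below covers both families and removes the additive term of (3.8).

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, in both families and with probability tending to one, $F$ is $Cn$-Lipschitz and the unique solution satisfies*
$$\langle F(x),x-x^*\rangle\ge cn\|x-x^*\|^2\qquad\text{for all }x\ge0.\tag{4.1}$$
*On this event, the method of Section 3 with $L=Cn$ satisfies $\|x^k-x^*\|\le\rho^k\|x^0-x^*\|$ for all $k$ and all starting points. The factor $\rho<1$ depends only on $\tau$ and $\gamma$.*

*Proof.* We write w.h.p. for "with probability tending to one". The following standard facts hold with absolute constants.

- W.h.p., $\|A\|,\|B\|\le C_1\sqrt n$ [22]. This gives the Lipschitz bound.
- For a unit vector $z$, the coordinates of $Az$ are independent and have densities at most one [8].
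- For fixed $0<\vartheta<1$, w.h.p. at least $c_1\vartheta n$ singular values of $A$ are at most $\vartheta\sqrt n$ [15].
- For a fixed $m$-dimensional subspace $Y$, we have $\|P_Yq\|\ge c_1\sqrt m$ with probability at least $1-2e^{-c_1m}$. This follows from Talagrand's concentration inequality for convex Lipschitz functions [22], since $\mathbb E\|P_Yq\|^2\ge m\operatorname{Var}q_1$.

The matrix $A$ is almost surely invertible. Hence $F$ is strongly monotone and there is a unique solution $x^*$. Put $w=F(x^*)$.

*Step 1: vectors with a fixed fraction of zeros.* For every $0<\zeta<1$ there is $c(\zeta)>0$ such that, w.h.p.,
$$\|Au\|\ge c(\zeta)\sqrt n\,\|u\|\qquad\text{whenever }|\operatorname{supp}u|\le(1-\zeta)n.\tag{4.2}$$
Indeed, the density bound gives $\mathbb P(\|Az\|\le s\sqrt n)\le(5s)^n$ for a unit vector $z$. The unit vectors in (4.2) have an $\varepsilon$-net of size at most $2^n(3/\varepsilon)^{(1-\zeta)n}$. For small $\varepsilon$, w.h.p. every net point satisfies $\|Az\|\ge2C_1\varepsilon\sqrt n$. The bound on $\|A\|$ then gives (4.2).

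*Step 2: nonnegative vectors.* Condition on $A$ satisfying (4.2) with $\zeta=1/4$. Apply Corollary 3.1 to $x\mapsto A^TAx$, whose solution is $0$. W.h.p., its condition number on $K=\Sigma\mathbb R^n_+$ is $O(1/n)$.

Let $u$ minimize $\|Au\|^2$ over the unit vectors of $K$, with minimum $\nu$. Then $\nu u\in A^TAu+N_K(u)$, so the error bound forces $\nu\ge c_2^2n$. Since $A\Sigma$ and $A$ have the same law, w.h.p.
$$\|Ax\|\ge c_2\sqrt n\,\|x\|\qquad(x\ge0).\tag{4.3}$$
Now $0=\langle x^*,w\rangle\ge\|Ax^*\|^2-\|q\|\|x^*\|$ gives $\|x^*\|\le C_2/\sqrt n$.

*Step 3: many large slacks.* Let $W$ be spanned by the right singular vectors of $A$ with singular values at most $\vartheta\sqrt n$. Then
$$\|P_W(w-q)\|\le\vartheta^2n\|x^*\|+(\|B\|+1)\|x^*\|\le C_2\vartheta^2\sqrt n+O(1).$$
For an index set $T$ of size $\lfloor\zeta n\rfloor$, let $W_T=\{u\in W:u_T=0\}$. Take $\zeta$ sufficiently small in terms of $\vartheta$. Then w.h.p. $\dim W_T\ge c_1\vartheta n/2$ for all $T$. Since $q$ is independent of $A$, a union bound also gives $\|P_{W_T}q\|\ge c_3\sqrt{\vartheta n}$ for all $T$, with $c_3$ absolute.

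Fix $\vartheta$ small, and then fix such a $\zeta$. W.h.p., for every $T$,
$$\|w_{T^c}\|\ge\|P_{W_T}w\|\ge\big(c_3\sqrt\vartheta-C_2\vartheta^2\big)\sqrt n-O(1)\ge c_4\sqrt n.$$
Choose $T$ to index the largest entries of $w\ge0$. Some entry outside $T$ is at least $c_4$. Hence
$$w_i\ge c_4\quad\text{and}\quad x_i^*=0\qquad(i\in T).\tag{4.4}$$

*Step 4: the growth estimate.* Let $x\ge0$ and $u=x-x^*$. Monotonicity of $D$ and complementarity give
$$\langle F(x),u\rangle\ge\|Au\|^2+\langle w,x\rangle.$$
If $\|u\|\ge\Lambda/\sqrt n$ for a sufficiently large constant $\Lambda$, then (4.3) yields
$$\|Au\|\ge\sqrt n\big(c_2\|u\|-(c_2+C_1)\|x^*\|\big)\ge\tfrac12c_2\sqrt n\,\|u\|.$$

Now let $\|u\|<\Lambda/\sqrt n$, and let $\varepsilon>0$ be a small constant. If $\langle w,x\rangle\ge\varepsilon n\|u\|^2$, the required estimate holds. Otherwise (4.4) gives
$$\sum_{i\in T}|u_i|\le\varepsilon\Lambda\sqrt n\,\|u\|/c_4.$$
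At least half of the indices in $T$ then satisfy $|u_i|\le C_3\varepsilon\|u\|/\sqrt n$, with $C_3$ independent of $\varepsilon$. Setting these coordinates to zero moves $u$ by at most $C_3\varepsilon\|u\|$ and leaves at most $(1-\zeta/3)n$ nonzero entries. By (4.2) and the bound on $\|A\|$, a small enough $\varepsilon$ gives
$$\|Au\|\ge\tfrac12c(\zeta/3)\sqrt n\,\|u\|.$$
This proves (4.1).

Finally, $\langle h,x-x^*\rangle\ge\langle F(x),x-x^*\rangle$ for every $h\in F(x)+N_{\mathbb R^n_+}(x)$. Thus $\kappa(\mathbb R^n_+,F)\le1/(cn)$, and Lemma 3.1(i) applies with $\omega=0$. $\square$

### 5. THE CONCLUSION

We related the error bound of a randomly oriented monotone complementarity problem to the conditioning of its mapping on a random subspace. This gave an exact criterion for dimension-free contraction for affine mappings on rotated orthants, a sharp rank threshold for general cones, and a dimension-free rate for both random test families of [10]. Those families are therefore uniformly well conditioned as complementarity problems, and increasing their dimension does not test robustness to ill conditioning.

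The results require monotonicity and do not cover general pseudomonotone mappings. They also do not cover the simplified predictor or the relaxation factor $3.35$ used in [10]. Our constants are too large to predict actual iteration counts. We do not know whether the term $e^{-cn}$ in the rate of Theorem 3.3 can always be removed.

### REFERENCES

[1] I. Adler, N. Megiddo, A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *J. ACM* 32 (1985), 871-895.

[2] A. Agarwal, S. Negahban, M.J. Wainwright, Fast global convergence of gradient methods for high-dimensional statistical recovery, *Ann. Statist.* 40 (2012), 2452-2482.

[3] D. Amelunxen, P. Bürgisser, Intrinsic volumes of symmetric cones and applications in convex programming, *Math. Program.* 149 (2015), 105-130.

[4] D. Amelunxen, M. Lotz, Average-case complexity without the black swans, *J. Complexity* 41 (2017), 82-101.

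[5] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014), 224-294.

[6] I. Anagnostides, T. Sandholm, Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis, arXiv:2410.21636, 2024.

[7] A. Auslender, M. Teboulle, S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, *Comput. Optim. Appl.* 12 (1999), 31-40.

[8] K. Ball, Cube slicing in $\mathbb R^n$, *Proc. Amer. Math. Soc.* 97 (1986), 465-473.

[9] A. Bnouhachem, An LQP method for pseudomonotone variational inequalities, *J. Global Optim.* 36 (2006), 351-363.

[10] A. Bnouhachem, X. Qin, An improvement LQP method for nonlinear complementarity problems, 2020.

[11] M. Haimovich, The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs, Technical report, Columbia University, 1983.

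[12] P.T. Harker, J.S. Pang, A damped-Newton method for the linear complementarity problem, *Lectures in Appl. Math.* 26 (1990), 265-284.

[13] B.S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.* 35 (1997), 69-76.

[14] B.S. He, L.Z. Liao, X.M. Yuan, A LQP based interior prediction-correction method for nonlinear complementarity problems, *J. Comput. Math.* 24 (2006), 33-44.

[15] V.A. Marchenko, L.A. Pastur, Distribution of eigenvalues for some sets of random matrices, *Math. USSR-Sb.* 1 (1967), 457-483.

[16] R. Mathias, J.S. Pang, Error bounds for the linear complementarity problem with a P-matrix, *Linear Algebra Appl.* 132 (1990), 123-136.

[17] M.B. McCoy, J.A. Tropp, From Steiner formulas for cones to concentration of intrinsic volumes, *Discrete Comput. Geom.* 51 (2014), 926-963.

[18] S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time-data tradeoffs for linear inverse problems, *IEEE Trans. Inform. Theory* 64 (2018), 4129-4158.

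[19] T. Szabó, E. Welzl, Unique sink orientations of cubes, in: *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, pp. 547-555, 2001.

[20] M.J. Todd, Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Math. Program.* 35 (1986), 173-192.

[21] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.* 60 (1995), 237-252.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[23] Z. Xiong, High-probability polynomial-time complexity of restarted PDHG for linear programming, arXiv:2501.00728, 2025.
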